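# A SEMISMOOTH NEWTON-BISECTION METHOD THAT CONVERGES FOR EVERY SOLVABLE SMOOTH MIXED COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kanzow proved that a semismooth Newton-type method with a switching criterion either drives the merit function of a mixed complementarity problem to zero or stops with a failure. We remove the second alternative and strengthen the first. When the criterion calls a suitable bisection search, the entire sequence of iterates converges to a solution for every solvable problem with a continuously differentiable mapping $F$. The convergence is Q-superlinear if the limit is BD-regular.

Suppose further that $F'$ is known to be locally Lipschitzian and that small stepsizes also cause a switch. Then a residual $\varepsilon$ is reached with $O(\varepsilon^{-q/2})$ evaluations of $F$ and $F'$ if the limit has corank $q\ge1$. For $q\ge2$, random cuts improve this almost surely to $O(\varepsilon^{-(q-1)/2})$, provided that the box is bounded or the limit is isolated with nonzero index. The constants depend on the problem and on the cuts. No deterministic or randomized method based on these evaluations can guarantee a better order in either case.

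**Key words:** Mixed complementarity problems, semismooth Newton method, global convergence, topological degree, evaluation complexity.

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable, and let $[l,u]$ be a box with $-\infty\le l_i<u_i\le+\infty$. A vector $x^*\in[l,u]$ solves the *mixed complementarity problem* (MCP) if

$$F(x^*)^T(x-x^*)\ge0\quad\text{for all }x\in[l,u].$$

Equivalently, $x^*$ is a zero of the natural residual

$$r(x):=x-[x-F(x)]_+,$$

where $[\cdot]_+$ is the projection onto $[l,u]$. Nonlinear equations and nonlinear complementarity problems correspond to the boxes $\mathbb R^n$ and $[0,\infty)^n$.

A method that decreases a merit function $\Psi$ can stall at a point which is not a solution. Building on Billups and Ferris [4], Kanzow [13] added a test for this situation to a semismooth Newton-type method. His main result [13, Theorem 3.6] states that either $\Psi(x^k)\to0$ or the test stops the method after finitely many iterations. In the second case, one continues from a point with a markedly smaller value of $\Psi$. The tunneling and filled function methods proposed in [13] are not guaranteed to find such a point. Moreover, the theorem does not assert that the iterates converge, or even that they are bounded.

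Other globalization techniques have guarantees under additional assumptions. Proximal perturbations [3, 4] need a pseudomonotonicity-type condition at a solution. The homotopy method of Billups and Watson [5] needs a condition that keeps its zero curve bounded. The path-following method of Daskalakis et al. [8] needs a bounded box and nondegeneracy. Exclusion methods [11, 15, 20] work in a given compact region with given bounds on the variation of the mapping. Dense sampling yields a minimizing sequence for every solvable problem, but this sequence need not converge. As for the cost, Chen and Deng [6] showed that the worst-case number of evaluations for a fixed point residual $\varepsilon$ of a Lipschitzian self-map of a cube has order $\varepsilon^{-(n-1)}$. Chen and Teng [7] extended the lower bound to randomized methods.

Here we supply a global step for Kanzow's framework with which the entire sequence converges to a solution whenever one exists. No monotonicity, coercivity or regularity is assumed, and no Lipschitz constant or bound on a solution has to be known. The fast local convergence at BD-regular limits is retained.

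We also determine the order of the number of evaluations needed for a residual $\varepsilon$. The method has a smoothness parameter $s\in[1,2]$. The value $s=1$ is always admissible, and $s=2$ is admissible if $F'$ is locally Lipschitzian. Let $q$ be the corank of the limit, as defined in Section 2. If small stepsizes also trigger the global step, the bounds are as follows.

| | $q=0$ | $q=1$ | $q\ge2$ |
|---|---|---|---|
| every solvable MCP | $O(\log\frac1\varepsilon)$ | $O(\varepsilon^{-1/s})$ | $O(\varepsilon^{-q/s})$ |
| bounded box, or isolated limit with nonzero index (with probability one) | $O(\log\frac1\varepsilon)$ | $O(\log^4\frac1\varepsilon)$ | $O(\varepsilon^{-(q-1)/s})$ |

The exponents do not involve $n$, and we prove that all the power bounds are optimal. Unlike the bounds in [6, 7], ours describe a fixed problem as $\varepsilon\to0$, and the constants are not uniform.

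Several ingredients are known. Bisection guided by the topological degree appears in Kearfott [14], and the degree is computed from signs in [10, 14]. The number of cells that survive an exclusion test has been studied as the cluster effect [20] and through the near-optimality dimension [18]. Extra samples are used to estimate an unknown Lipschitz constant in [16]. To our knowledge, the convergence theorem with the above rates and the matching lower bounds are new.

Section 2 collects the facts we need about the basic solver. Section 3 shows that the switching criterion controls the length of the path of iterates. The bisection search is described in Section 4, and the main theorem is proved in Section 5. Section 6 contains the lower bounds, and Section 7 some closing comments.

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the maximum norm, in which all distances to sets are measured. The Brouwer degree of $r$ at $0$ on the interior of a compact box $B$ is $\deg(r,B)$. An *evaluation* is the computation of $F$ and $F'$ at one point.

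## 2 Basic Semismooth Newton-type Method

With the Fischer-Burmeister function $\phi(a,b):=\sqrt{a^2+b^2}-a-b$, put

$$\Phi_i(x):=\begin{cases}\phi(x_i-l_i,F_i(x))&\text{if only }l_i\text{ is finite},\\ -\phi(u_i-x_i,-F_i(x))&\text{if only }u_i\text{ is finite},\\ \phi(x_i-l_i,\phi(u_i-x_i,-F_i(x)))&\text{if both are finite},\\ -F_i(x)&\text{if neither is finite}.\end{cases}$$

The merit function $\Psi:=\frac12\|\Phi\|^2$ is continuously differentiable, and $\nabla\Psi(x)=H^T\Phi(x)$ for each $H$ in the B-subdifferential $\partial_B\Phi(x)$. Such a matrix can be computed from $F(x)$ and $F'(x)$; see [2, 9] for these facts. A solution $x^*$ is *BD-regular* if every matrix in $\partial_B\Phi(x^*)$ is nonsingular.

We have $r_i(x)=\min\{x_i-l_i,\max\{x_i-u_i,F_i(x)\}\}$. Also, $\phi(a,b)=-\kappa\min\{a,b\}$ for some $\kappa=\kappa(a,b)\in[2-\sqrt2,2+\sqrt2]$, see [22]. Applying this at most twice gives

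$$\tfrac13|r_i(x)|\le|\Phi_i(x)|\le12|r_i(x)|.\tag{1}$$

At an iterate $x^k$, the basic solver selects $H_k\in\partial_B\Phi(x^k)$ and tries to solve $H_kd=-\Phi(x^k)$. The solution is taken as the direction $d^k$ if

$$\nabla\Psi(x^k)^Td^k\le-\rho\|d^k\|^p.\tag{2}$$

In all other cases, $d^k:=-\nabla\Psi(x^k)$. A stepsize $t$ is acceptable if

$$\Psi(x^k+td^k)\le\Psi(x^k)+\sigma t\nabla\Psi(x^k)^Td^k.\tag{3}$$

Our rates depend on the following notions. For a solution $z$, let $\mathcal J(z)$ be the family of index sets $J$ with

$$\{i\mid l_i<z_i<u_i\}\subseteq J\subseteq\{i\mid F_i(z)=0\}.$$

The *corank* of $z$ is

$$q(z):=\max_{J\in\mathcal J(z)}\dim\ker F'(z)_{JJ},$$

where the empty set contributes $0$. The *index* of an isolated solution is the degree of $r$ on a small cube around it. Finally, for $s\in[1,2]$ we use the condition

**(A)** For every bounded set $W$ there is a constant $L$ with

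$$\|F(y)-F(x)-F'(x)(y-x)\|_\infty\le L\|y-x\|_\infty^s\quad\text{for all }x,y\in W.\tag{4}$$

For $s=1$, condition (A) holds for every continuously differentiable $F$. For $s>1$, it holds if $F'$ is locally Hölder continuous with exponent $s-1$.

## 3 Switching Criterion

We first state the framework, leaving the global step unspecified.

**Algorithm 3.1** *(Global Semismooth Newton-type Method)*

(S.0) *(Initialization)* Choose $x^0\in\mathbb R^n$, $\rho>0$, $\beta,\gamma\in(0,1)$, $\sigma\in(0,\frac12)$, $p>2$, $\delta\in(0,2)$, $\Delta\in(0,\infty]$ and $t_{\min}\in[0,1]$. Put $k:=0$.

(S.1) *(Termination)* If $\Psi(x^k)=0$: STOP.

(S.2) *(Direction)* Compute $d^k$ as in Section 2.

(S.3) *(Switching Test)* If $\nabla\Psi(x^k)^Td^k\ge-\delta\Psi(x^k)$ or $\|d^k\|\ge\Delta$, go to (S.5).

(S.4) *(Descent Step)* Try $t=1,\beta,\beta^2,\dots$ as long as $t\ge t_{\min}$. At the first value $t_k$ satisfying (3), put $x^{k+1}:=x^k+t_kd^k$, increase $k$ and go to (S.1). If there is no such value, go to (S.5).

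(S.5) *(Global Step)* Find $x^{k+1}$ with $\Psi(x^{k+1})\le\gamma\Psi(x^k)$, increase $k$ and go to (S.1).

For $t_{\min}=0$ and $\Delta<\infty$, this is Algorithm 3.7 of [13]. Replacing (S.5) by a failure stop then gives the method of [13, Theorem 3.6]. A switch at small stepsizes is part of the implementation in [13, Section 6]. A stop in (S.1) delivers a solution, so we disregard this case from now on.

The local behaviour is given by [13, Theorem 2.3, Remark 2.4, Lemmas 3.3 and 3.4]. Near a BD-regular solution, the test in (S.3) is inactive and $t=1$ satisfies (3), so $t_{\min}$ plays no role there. This yields the following statement.

**Lemma 3.2** *If $\{x^k\}$ converges to a BD-regular solution, then only finitely many global steps occur. The convergence is Q-superlinear, and it is Q-quadratic if $F'$ is locally Lipschitzian.*

We next bound the length of a descent step by the decrease of a function of $\Psi$. The argument is of the kind used with the Łojasiewicz inequality [1], whose role is taken here by the switching test. Define

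$$\omega(a):=\frac p{2\sigma}\Big(\frac{2a}\rho\Big)^{1/p}+\frac2\sigma\Big(\frac a\delta\Big)^{1/2},\qquad \Psi_k:=\Psi(x^k).$$

**Lemma 3.3** *Every descent step satisfies $\|x^{k+1}-x^k\|\le\omega(\Psi_k)-\omega(\Psi_{k+1})$.*

**Proof.** Put $g_k:=-\nabla\Psi(x^k)^Td^k$. By (S.3) and (3),

$$g_k>\delta\Psi_k,\qquad \sigma t_kg_k\le\Psi_k-\Psi_{k+1}.\tag{5}$$

For $\alpha\in(0,1)$, concavity gives $\alpha\Psi_k^{\alpha-1}(\Psi_k-\Psi_{k+1})\le\Psi_k^\alpha-\Psi_{k+1}^\alpha$.

For a Newton direction, $g_k=-\Phi(x^k)^TH_kd^k=2\Psi_k$, so (2) yields $\|d^k\|\le(2\Psi_k/\rho)^{1/p}$. Hence

$$t_k\|d^k\|\le\frac{\Psi_k-\Psi_{k+1}}{2\sigma\Psi_k}\Big(\frac{2\Psi_k}\rho\Big)^{1/p}\le\frac p{2\sigma}\Big(\frac2\rho\Big)^{1/p}\big(\Psi_k^{1/p}-\Psi_{k+1}^{1/p}\big).$$

For a gradient direction, $g_k=\|d^k\|^2$, and therefore

$$t_k\|d^k\|\le\frac{\Psi_k-\Psi_{k+1}}{\sigma\sqrt{\delta\Psi_k}}\le\frac2{\sigma\sqrt\delta}\big(\Psi_k^{1/2}-\Psi_{k+1}^{1/2}\big).$$

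Both right-hand sides are at most $\omega(\Psi_k)-\omega(\Psi_{k+1})$. □

The lemma strengthens the first alternative of [13, Theorem 3.6] without any change to that method.

**Theorem 3.4** *If all steps with $k\ge k_0$ are descent steps, then $\{x^k\}$ converges to a solution $x^*$ of MCP, and $\|x^k-x^*\|\le\omega(\Psi_k)$ for $k\ge k_0$.*

**Proof.** By Lemma 3.3, $\sum_{i\ge k}\|x^{i+1}-x^i\|\le\omega(\Psi_k)$ for $k\ge k_0$. This gives a limit $x^*$ and the estimate.

Suppose that $\Psi(x^*)>0$. Then (5) implies $t_k\to0$. The Newton directions are bounded by the preceding proof, and the gradient directions are bounded by continuity. For large $k$, the stepsize $t_k/\beta$ violates (3). The mean value theorem therefore provides points $\xi^k\to x^*$ with

$$(\nabla\Psi(\xi^k)-\nabla\Psi(x^k))^Td^k>(1-\sigma)g_k>(1-\sigma)\delta\Psi(x^*).$$

The left-hand side tends to zero, which is a contradiction. □

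## 4 Bisection Search

We now construct the procedure for Step (S.5). It consists of *runs*. Each run has a guess $K$ for the constant in (4) and a search radius $R$. We call $K$ *valid* if (4) holds with $L=K$ on

$$W:=\{x\mid\|x-x^0\|_\infty\le2R+1\}.$$

A *cell of level* $j\ge0$ is a cube $C=2^{-j}(z+[0,1]^n)$ with $z\in\mathbb Z^n$. Its children are the $2^n$ cells of level $j+1$ contained in it. With $z_C$ the centre of $C$, put

$$r_C(x):=x-[x-F(z_C)-F'(z_C)(x-z_C)]_+.$$

To *test* $C$, we compute a minimizer $y_C$ of $\|r_C\|_\infty$ on $C$. This takes one evaluation and at most $3^n$ linear programs. The cell *passes* if

$$\|r_C(y_C)\|_\infty\le K2^{-js}.$$

It is *live* if it and all its ancestors pass. The projection onto a box is nonexpansive in the maximum norm. Hence, if $K$ is valid and $C\subseteq W$, then

$$\|r(x)-r_C(x)\|_\infty\le K2^{-js}\quad\text{for all }x\in C.\tag{6}$$

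For a compact set $X$ and $0\le j\le\infty$, the routine $\mathrm{Scan}(X,j)$ traverses, in depth-first order, all live cells of level at most $j$ that meet $X$. It tests only cells that meet $X$, have level at most $j$, and either have level $0$ or a live parent. Results are stored, so no cell is tested twice in one run.

For a compact box $B$, let $w(B)$ be the length of a longest edge, and put

$$j(B):=\max\{0,\lfloor\log_2(1/w(B))\rfloor\}.$$

The recursive routine $\mathrm{Visit}(B)$ has three steps.

(V.1) Execute $\mathrm{Scan}(B,j(B))$. If no live cell of level $j(B)$ meets $B$, return.

(V.2) Let $i$ be the direction of a longest edge of $B$. Draw $\tau$ uniformly from the middle third of the $i$th coordinate interval of $B$. Execute $\mathrm{Scan}(X,\infty)$ for the *wall* $X:=\{x\in B\mid x_i=\tau\}$.

(V.3) The wall divides $B$ into two closed boxes. Compute for both the integer $D$ of Lemma 4.2 below. Visit both, beginning with one that has $D\ne0$ if there is one. Then return.

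Every draw uses fresh randomness, and all ties are broken by a fixed rule.

**Algorithm 4.1** *(Bisection Search)*

(S.0) *(Initialization)* Choose $s\in[1,2]$ and $K,R>0$. If $[l,u]$ is bounded, take $R$ so large that $\|x-x^0\|_\infty<R$ on $[l,u]$.

(S.1) *(New Run)* Fix a dense sequence of pairs in $W\times W$, indexed by $j=0,1,\dots$. Draw $R'$ uniformly from $[R,2R]$, and put $B_0:=\{x\mid\|x-x^0\|_\infty\le R'\}$.

(S.2) *(Search)* Execute $\mathrm{Scan}(X,\infty)$ for each facet $X$ of $B_0$, and then $\mathrm{Visit}(B_0)$. Whenever the run finds its first live cell $C$ of some level $j$, *report* the point $y^j:=y_C$ and check (4) with $L=K$ for the $j$th pair. If the check fails, abort the run, double $K$ and go to (S.1).

(S.3) *(Enlargement)* If $\mathrm{Visit}(B_0)$ returns, double $K$ and $R$ and go to (S.1).

The facets of $B_0$ also count as walls. The scan of a wall may continue forever, in which case it keeps reporting points. All tested cells meet $B_0$ and thus lie in $W$.

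If the scan of a wall ends, then every point of the wall lies in a tested cell that did not pass. Hence the next lemma applies to both boxes in (V.3).

**Lemma 4.2** *Suppose that $\partial B$ is covered by finitely many tested cells that did not pass. Then an integer $D(B)$ can be computed in finitely many operations, without further evaluations, such that the following holds. If $K$ is valid, then $r$ has no zero on $\partial B$ and $D(B)=\deg(r,B)$.*

**Proof.** Each $r_C$ is piecewise affine. Hence $\partial B$ can be triangulated so that every simplex $T$ lies in one of the covering cells $C$ and has a label $e_T\in\{\pm e_1,\dots,\pm e_n\}$ with $e_T^Tr_C=\|r_C\|_\infty$ on $T$. At each vertex $v$, put $g(v):=\sum_{T\ni v}e_T$, and extend $g$ affinely over the simplices. If $g$ has a zero, put $D(B):=0$. Otherwise, let $D(B)$ be its degree, which is the signed number of simplices whose images meet a generic ray from the origin.

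Let $K$ be valid. The covering cells did not pass, so (6) gives $e_T^Tr>0$ on $T$. Simplices with a common vertex therefore never have opposite labels, and so $e_T^Tg\ge1$ on $T$. Thus no convex combination of $r$ and $g$ vanishes on $\partial B$, and the two degrees agree. □

We will use the following observation twice.

**(O)** *If all cells containing some point $\bar x\in B$ pass, then $\mathrm{Visit}(B)$ never returns.*

Indeed, these cells are live, so there is no return in (V.1). A return in (V.3) requires a completed visit of a smaller box containing $\bar x$, and the same argument applies to that box.

**Proposition 4.3** *Let MCP have a solution, and let (A) hold for the chosen $s$. For every outcome of the draws, Algorithm 4.1 has a last run. In this run, $K$ is valid and a point $y^j$ is reported for every $j\ge0$. These points converge to a solution $y^*$ and satisfy*

$$\|r(y^j)\|_\infty\le2K2^{-js}.\tag{7}$$

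*Every neighbourhood of $y^*$ contains all but finitely many of the cells tested in the last run.*

**Proof.** Suppose that there are infinitely many runs, so that $K\to\infty$. Let $\bar x$ be a solution. Once $K$ exceeds the constant in (4) for the set $\{x\mid\|x-\bar x\|_\infty\le1\}$, every cell $C\ni\bar x$ of level $j$ satisfies $\|r_C(\bar x)\|_\infty\le K2^{-js}$ and passes. If also $R\ge\|\bar x-x^0\|_\infty$, then (O) excludes Step (S.3). Hence this step occurs only finitely often, and $R$ is eventually constant. But then $K$ is eventually valid, and no further run is aborted. This contradiction shows that there is a last run, which never ends. There are two cases.

*Case 1: The scan of some wall never ends.* The live cells meeting this wall form a finitely branching forest with finitely many roots. The traversal therefore enters a root that it never leaves, then a child of this root that it never leaves, and so on. We obtain live cells $C_0\supset C_1\supset\cdots$ with a single common point $y^*$. Each $C_i$ contains all but finitely many tested cells.

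*Case 2: All scans end.* Then $\mathrm{Visit}(B_0)$ never returns, one of the visits it starts never returns, and so on. This gives boxes $B_0\supset B_1\supset\cdots$. Each cut reduces a longest edge to at most two thirds of its length, so

$$w(B_m)\le4R\,(2/3)^{\lfloor m/n\rfloor}.\tag{8}$$

Let $y^*$ be the common point of these boxes. In (V.1), a live cell of level $j(B_m)$ is found for each $m$, and $j(B_m)\to\infty$. Once $\mathrm{Visit}(B_m)$ has begun, only cells meeting $B_m$ are tested. Since only finitely many cells of each level meet $B_0$, every neighbourhood of $y^*$ contains all but finitely many tested cells.

In both cases, all levels are reached and $y^j\to y^*$. All checks succeed, so $K$ is valid by density and continuity. Now (6) implies (7), and hence $r(y^*)=0$. □

## 5 Global Convergence and Its Rate

The cost of the search is governed by the number of live cells near $y^*$. These cells lie close to finitely many surfaces of dimension $q(y^*)$. We express this by a measure, which also allows us to count the cells meeting a wall.

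**Lemma 5.1** *Let $z$ be a solution of corank $q$, and let $K>0$. There are an open neighbourhood $U$ of $z$, a constant $c\ge1$ and a finite Borel measure $\nu$ on $\mathbb R^n$ with the following properties.*

*(a) Every cube of edge length $w>0$ has measure at most $cw^q$.*

*(b) Let $X\subseteq\mathbb R^n$ be nonempty and $j\ge0$. The number of cells of level $j$ that meet $X$ and contain a point $y\in U$ with $\|r(y)\|_\infty\le2K2^{-j}$ is at most*

$$c\,2^{jq}\,\nu\big(\{x\mid\operatorname{dist}(x,X)\le c2^{-j}\}\big).$$

**Proof.** For $J\in\mathcal J(z)$, let $G_J(x)$ have the components $F_i(x)$ for $i\in J$ and $x_i-z_i$ for $i\notin J$. The value $r_i(x)$ equals one of $x_i-l_i$, $x_i-u_i$ and $F_i(x)$. For $x$ near $z$, only those terms that vanish at $z$ can occur. Hence $r(x)=G_J(x)$ for some $J\in\mathcal J(z)$ depending on $x$.

The rank of $G_J'(z)$ is $n-\dim\ker F'(z)_{JJ}\ge n-q$. Select $n-q$ components of $G_J$ with linearly independent gradients at $z$. Append $q$ affine functions vanishing at $z$ to obtain a map $\Theta_J$ with $\Theta_J'(z)$ nonsingular. By the inverse function theorem, there are $a\in(0,1)$ and $\lambda\ge1$ such that each $\Theta_J$ maps an open neighbourhood of $z$ bijectively onto $(-2a,2a)^n$, and this bijection and its inverse are $\lambda$-Lipschitzian in the maximum norm.

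Let $\nu_J$ be the image under $\Theta_J^{-1}$ of the $q$-dimensional Lebesgue measure on $\{0\}\times(-2a,2a)^q$. For $q=0$, this is a unit point mass. Put $\nu:=\sum_J\nu_J$. A cube of edge length $w$ has $\nu_J$-measure at most $(\lambda w)^q$, which proves (a).

Choose $U$ so small that the above representation of $r$ holds on $U$ and that $U\subseteq\Theta_J^{-1}((-a,a)^n)$ for all $J$. Put $h:=2^{-j}$ and $\Lambda:=\lambda(2K+1)$. Let $y\in U$ satisfy $\|r(y)\|_\infty\le2Kh$. For a suitable $J$, we have $\Theta_J(y)=(v,v')$ with $\|v\|_\infty\le2Kh$ and $\|v'\|_\infty<a$. All points $\Theta_J^{-1}(0,v'')$ with $\|v''-v'\|_\infty\le ah$ lie within distance $\Lambda h$ of $y$. Thus the cube of radius $\Lambda h$ around $y$ has measure at least $(2ah)^q$.

Take one such cube for each cell counted in (b). All their points lie within distance $(\Lambda+1)h$ of $X$, and no point belongs to more than $(2\Lambda+2)^n$ of them. Summing their measures gives (b). □

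Let $n_j$ be the number of live cells of level $j$ found during the last run. The degree tells the search which box to enter, so that essentially only walls are scanned. A maximal inequality shows that this lowers the exponent by one.

**Proposition 5.2** *Let the assumptions of Proposition 4.3 hold, and put $q:=q(y^*)$.*

*(a) For every outcome of the draws, $n_j=O(2^{jq})$.*

*(b) With probability one, the following holds. If $[l,u]$ is bounded, or if $y^*$ is isolated with nonzero index, then $n_j=O(j^3)$ for $q=1$ and $n_j=O(2^{j(q-1)})$ for $q\ge2$.*

**Proof.** By (6), each live cell $C$ of level $j$ found in the last run satisfies $\|r(y_C)\|_\infty\le2K2^{-j}$. Part (a) follows from the last assertion of Proposition 4.3 and Lemma 5.1 (b) with $z=y^*$ and $X=\mathbb R^n$.

For (b), note that $K$ ranges over a fixed countable set and that each value belongs to at most one run. For each such $K$ and each $q\ge1$, countably many of the neighbourhoods from Lemma 5.1 cover all solutions of corank $q$. These covers do not depend on the draws. We may therefore fix $K$, $q$ and one triple $(U,c,\nu)$. It suffices to prove the bound almost surely on the event that the run with this $K$ is the last one, that $y^*\in U$, and that the hypothesis in (b) holds.

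For a wall $X=\{x\in B\mid x_i=\tau\}$ of the run with constant $K$, put $w:=w(B)$ and

$$\mu(X):=\sup_{h>0}\frac1h\,\nu\big(\{x\mid\operatorname{dist}(x,B)\le cw,\ |x_i-\tau|\le h\}\big).$$

For a facet of $B_0$, use the same definition with $W$ in place of $B$. If the run is the last one and $2^{-j}\le w$, then Lemma 5.1 (b) shows that

$$\#\{\text{live cells of level }j\text{ in }U\text{ that meet }X\}\le c^2\mu(X)\,2^{j(q-1)}.\tag{9}$$

For a finite Borel measure $\pi$ on $\mathbb R$, the Hardy-Littlewood inequality [19, Theorem 7.4] says that the set of all $\tau$ with $\sup_{h>0}\pi([\tau-h,\tau+h])/h>\lambda$ has length at most $6\pi(\mathbb R)/\lambda$. Restrict $\nu$ to $\{x\mid\operatorname{dist}(x,B)\le cw\}$, and let $\pi$ be the image of this restriction under $x\mapsto x_i$. Its mass is at most $c((2c+1)w)^q$ by Lemma 5.1 (a). In (V.2), $\tau$ is uniform on an interval of length $w/3$. Hence, conditionally on everything before the draw,

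$$\mathbb P\big(\mu(X)>\lambda w^{q-1}\big)\le c'/\lambda\quad\text{for all }\lambda>0,\tag{10}$$

where $c'$ depends only on $c$ and $q$. In particular, $\mu(X)<\infty$ almost surely. The same holds for a facet of $B_0$, whose position is uniform on an interval of length $R$. So, almost surely, $\mu$ is finite for all of the countably many walls.

For $m\ge1$, consider the first box of recursion depth $m$ in this run that has $D\ne0$ and reaches (V.2), if there is one. Let $X_m$ be its wall and $w_m$ its longest edge length. This box is identified before its wall is drawn. By (10) with $\lambda=m^2$ and the Borel-Cantelli lemma, almost surely

$$\mu(X_m)\le m^2w_m^{q-1}\tag{11}$$

for all large $m$ for which $X_m$ exists.

Now consider the two cases in the proof of Proposition 4.3. In Case 1, all but finitely many tested cells lie in $U$ and meet one wall. Then (9) gives $n_j=O(2^{j(q-1)})$, which suffices.

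In Case 2, some box $B_m$ has nonzero degree. Indeed, let $[l,u]$ be bounded and $\hat x\in[l,u]$. All zeros of the homotopy

$$x-(1-t)[x-F(x)]_+-t\hat x,\qquad t\in[0,1],$$

lie in $[l,u]\subset\operatorname{int}B_0$, so $\deg(r,B_0)=1$. If instead $y^*$ is isolated with nonzero index, then Lemma 4.2 shows that $y^*\in\operatorname{int}B_m$, and $\deg(r,B_m)$ equals this index for large $m$.

A box of nonzero degree contains a solution, so its visit never returns by (6) and (O). By additivity of the degree, one of its two parts has nonzero degree. By Lemma 4.2, such a part is visited first. From some time on, therefore, the only boxes visited are the $B_m$, and all of them have nonzero degree. For all large $m$, the wall of $B_m$ is then $X_m$, and it satisfies (11).

With finitely many exceptions, each live cell found in the run lies in $U$, has a level $j\ge1$, and is tested in (V.1) or (V.2) for one of these boxes $B_m$. If $w_m\le2^{-j}$, which always holds in (V.1), then the cell has distance at most $2^{-j}$ from $y^*$. There are at most $4^n$ such cells of level $j$. The others are counted by (9) and (11). For large $j$, we obtain

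$$n_j\le4^n+c^2\,2^{j(q-1)}\sum_{m:\ w(B_m)>2^{-j}}m^2\,w(B_m)^{q-1}.$$

By (8), the sum is bounded independently of $j$ if $q\ge2$. If $q=1$, it involves only indices $m=O(j)$ and is $O(j^3)$. □

We now combine the two algorithms. In Step (S.5) of Algorithm 3.1, we let Algorithm 4.1 work until it reports a point $y$ with $\Psi(y)\le\gamma\Psi(x^k)$, and we put $x^{k+1}:=y$. The search is then suspended, and the next global step resumes it at the same place. Let $N(\varepsilon)$ be the total number of evaluations until an iterate with $\|r(x^k)\|_\infty\le\varepsilon$ is obtained. The following theorem is our main result.

**Theorem 5.3** *Let MCP have a solution, and let (A) hold for the chosen $s\in[1,2]$, which is no restriction if $s=1$. Then the combined method has the following properties for every $x^0\in\mathbb R^n$.*

*(a) Every iteration is completed after finitely many operations, and the entire sequence $\{x^k\}$ converges to a solution $x^*$ of MCP.*

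*(b) If $x^*$ is BD-regular, then only finitely many global steps occur. The convergence is Q-superlinear, and it is Q-quadratic if $F'$ is locally Lipschitzian.*

*Suppose in addition that $t_{\min}>0$, and put $q:=q(x^*)$.*

*(c) As $\varepsilon\to0$, we have $N(\varepsilon)=O(\log\frac1\varepsilon)$ for $q=0$ and $N(\varepsilon)=O(\varepsilon^{-q/s})$ for $q\ge1$.*

*(d) With probability one, the following holds. If $[l,u]$ is bounded, or if $x^*$ is isolated with nonzero index, then $N(\varepsilon)=O(\log^4\frac1\varepsilon)$ for $q=1$ and $N(\varepsilon)=O(\varepsilon^{-(q-1)/s})$ for $q\ge2$.*

*Statements (a)–(c) hold for every outcome of the draws. The constants in (c) and (d) depend on the problem, the starting point, the parameters and the draws.*

**Proof.** The line search is finite, because it is reached only with $\nabla\Psi(x^k)^Td^k<0$. Every global step is finite by Proposition 4.3 and (1).

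If there are finitely many global steps, Theorem 3.4 gives (a). Otherwise, let $x^{k_1},x^{k_2},\dots$ be the iterates produced by global steps. Apart from finitely many terms, they form a subsequence of the points $y^j$ of the last run. Hence $x^{k_i}\to y^*$. For $k_i\le k<k_{i+1}$, Lemma 3.3 gives

$$\|x^k-x^{k_i}\|\le\omega(\Psi_{k_i})\to0\quad(i\to\infty).$$

Thus $x^k\to y^*$. This proves (a), and (b) follows from Lemma 3.2.

Let $t_{\min}>0$. By (5), every iteration multiplies $\Psi$ by a factor of at most $\max\{\gamma,1-\sigma\delta t_{\min}\}<1$. Outside the search, it uses a bounded number of evaluations. By (1), these evaluations contribute $O(\log\frac1\varepsilon)$ to $N(\varepsilon)$. This proves (c) and (d) if there are finitely many global steps.

In the remaining case, $x^*=y^*$. Let $j$ be the least level with

$$2K2^{-js}\le\frac{\sqrt\gamma\,\varepsilon}{36\sqrt n},\qquad\text{so that}\qquad j=\frac1s\log_2\frac1\varepsilon+O(1).$$

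By (1) and (7), we have $\|r(y^j)\|_\infty\le\varepsilon$ and $\|\Phi(y^j)\|\le\sqrt\gamma\,\varepsilon/3$. Every iterate with residual above $\varepsilon$ has $\|\Phi(x^k)\|>\varepsilon/3$, so a global step at such an iterate would accept $y^j$. Hence the accuracy $\varepsilon$ is reached no later than the report of $y^j$.

Up to that report, the last run has tested only cells of level $0$ and children of live cells of level less than $j$. Each report, together with its check, costs at most three further evaluations. The earlier runs cost a fixed amount. Consequently,

$$N(\varepsilon)=O\Big(\log\frac1\varepsilon+\sum_{i<j}n_i\Big).$$

Proposition 5.2 now gives (c) and (d). □

Taking $R'=R$ and always cutting at midpoints gives a deterministic method with properties (a)–(c).

## 6 Lower Bounds

We show that the power bounds in Theorem 5.3 cannot be improved. Since their constants depend on the problem, we need a single problem that is difficult at infinitely many accuracies. For scalar equations, lower bounds of this asymptotic kind were proved by Sikorski and Trojan [21].

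In this section, a *method* chooses points $z^1,z^2,\dots\in\mathbb R^n$. Each point is a measurable function of a random seed and of the values of $F$ and $F'$ at the earlier points. Let $N(\varepsilon)$ be the first index $N$ with $\|r(z^N)\|_\infty\le\varepsilon$, or $\infty$ if there is none.

We use a result on the following search problem, where $q\ge2$. A *grid graph* has the vertex set $\{1,\dots,m\}^q$. Its directed edges join grid neighbours, never in both directions. They form one nontrivial path and possibly some cycles, all pairwise disjoint. The start of the path is given and has last coordinate $1$. A query at a vertex reveals the edges entering and leaving it. Chen and Teng [7, Theorems 2.6 and 3.1] proved that, for a constant $c_q>0$ and infinitely many $m$, every randomized algorithm that finds the end of the path needs an expected number of at least $c_qm^{q-1}$ queries on some grid graph.

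**Lemma 6.1** *Put $c_0:=c_q/3$. For each of these $m$, there is a distribution on the grid graphs under which every deterministic algorithm, with probability at least $1/2$, does not query the end of the path within $c_0m^{q-1}$ queries.*

**Proof.** Otherwise, the minimax theorem gives a randomized algorithm that queries the end within $c_0m^{q-1}$ queries with probability at least $1/2$ on every grid graph. The end is recognized when it is queried. Repetition would thus find it with an expected number of at most $2c_0m^{q-1}<c_qm^{q-1}$ queries. □

The idea of encoding a path in a vector field is due to Hirsch, Papadimitriou and Vavasis [12]. We need a smooth encoding that can be inserted into itself. It relies on Hopf's theorem that two maps from a $(q-1)$-sphere to itself with equal degree are homotopic [17].

Let $S$ be the unit sphere in $\mathbb R^q$, fix $e\in S$, and write $y=(y',y_q)$. Put $Z:=[-1,2]^q$ and $Z^+:=[-2,3]^q$. Let $b:\mathbb R^{q-1}\to S$ be a smooth map that equals $e$ outside a compact subset of $(0,1)^{q-1}$ and has degree $\pm1$ on the one-point compactification. For $y\notin\operatorname{int}Z$, define

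$$g_0(y):=b(y')\ \text{ if }y_q\le0,\qquad g_0(y):=e\ \text{ otherwise}.$$

We choose the orientation of $b$ so that $g_0$ has degree $1$ on $\partial Z$.

Divide $[0,1]^q$ into $m^q$ closed *tiles* of edge length $1/m$, one for each vertex. The *end tile* of a grid graph $\Gamma$ belongs to the end of its path. Let $A_\Gamma$ be the map that scales by $1/(10m)$ and then translates, taking the centre of $Z$ to the centre of the end tile. Then $A_\Gamma(Z^+)$ lies in the interior of this tile.

**Lemma 6.2** *For every grid graph $\Gamma$, there is a smooth map $g_\Gamma:\mathbb R^q\setminus A_\Gamma(Z)\to S$ with the following properties.*

*(P.1) $g_\Gamma=g_0$ outside $Z$, and $g_\Gamma=g_0\circ A_\Gamma^{-1}$ on $A_\Gamma(Z^+\setminus Z)$.*

*(P.2) The derivatives of order $k\le2$ are $O(m^k)$, with constants depending only on $q$.*

*(P.3) Outside $[0,1]^q$, the map is determined by $m$ and the start vertex. On each tile other than the end tile, it is determined by these data and the query at that tile's vertex.*

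**Proof.** Let $(v+[0,1/m]^{q-1})\times\{0\}$ be the bottom facet of the start tile. Fix a smooth function $\zeta=\zeta(y_q)\in[0,1]$ that is $0$ for $y_q\le-2/3$ and $1$ for $y_q\ge-1/3$. Outside $[0,1]^q$, put

$$g_\Gamma(y):=b\Big(\frac{y'-\zeta v}{1-\zeta+\zeta/m}\Big)\ \text{ if }y_q\le0,\qquad g_\Gamma(y):=e\ \text{ otherwise}.$$

This map equals $e$ unless $y'\in(0,1)^{q-1}$, and it equals $g_0$ outside $Z$. It satisfies (P.2), since the denominator is at least $1/m$ and the argument of $b$ is bounded wherever $b$ is not locally constant.

Next we prescribe $g_\Gamma$ on the facets of the tiles. On the bottom facet of the start tile, use $b(m(y'-v))$. This contributes $+1$ to the degree on the boundary of that tile. On a facet crossed by an edge of $\Gamma$, use a rescaled copy of $b$ or of its mirror image. Choose it to contribute $+1$ for the tile that the edge enters, and hence $-1$ for the tile that it leaves. On all other facets, use $e$. All these maps equal $e$ near the boundaries of the facets. They therefore extend consistently to a neighbourhood of the facets, constantly in the normal direction.

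The degree on the boundary of the end tile is $1$, and on the boundary of every other tile it is $0$. By Hopf's theorem and smoothing, the map extends smoothly over each tile of degree $0$. In the end tile, the same theorem joins it smoothly to $g_0\circ A_\Gamma^{-1}$ on $A_\Gamma(Z^+\setminus Z)$. After rescaling the tiles to unit size, only finitely many boundary patterns occur, independently of $m$. Fixing one extension for each pattern gives (P.2) and (P.3). □

**Theorem 6.3** *Let $s\in[1,2]$, and let $\eta$ be a positive function with $\eta(\varepsilon)\to0$ as $\varepsilon\to0$. Consider either of the settings*

*(a) $[l,u]=\mathbb R^n$, $\ 1\le q\le n$ and $\theta:=q$;*

*(b) $[l,u]=[-5,5]^n$, $\ 2\le q\le n$ and $\theta:=q-1$.*

*For every method, there is a continuously differentiable $F$ satisfying (A) such that MCP has exactly one solution, this solution has corank $q$, and, with probability one,*

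$$\limsup_{\varepsilon\to0}\frac{N(\varepsilon)}{\eta(\varepsilon)\,\varepsilon^{-\theta/s}}=\infty.\tag{12}$$

*If $s>1$, then $F'$ is Hölder continuous with exponent $s-1$. In setting (b), the solution has index $1$.*

**Proof.** We treat (b) first. Let $m_0,m_1,\dots$ be grid sizes as in Lemma 6.1, to be fixed below. Draw independent graphs $\Gamma_0,\Gamma_1,\dots$ from the corresponding distributions. Put

$$A_0:=\mathrm{id},\qquad A_{i+1}:=A_i\circ A_{\Gamma_i},\qquad Z_i:=A_i(Z).$$

The map $A_i$ scales by $\lambda_i:=\prod_{k<i}(10m_k)^{-1}$. We call the images under $A_i$ of the tiles of $\Gamma_i$ the tiles of stage $i$. They have edge length $h_i:=\lambda_i/m_i$. Let $T_i$ be the end tile of stage $i$. Since $Z_i\supset T_i\supset Z_{i+1}$, these cubes shrink to a point $y^*\in[0,1]^q$.

Define $g:=g_{\Gamma_i}\circ A_i^{-1}$ on $A_i(Z^+)\setminus Z_{i+1}$. By (P.1), these definitions agree on their overlaps. Outside $Z^+$, use Hopf's theorem to fix a smooth extension with values in $S$ such that $g(y)=y/\|y\|$ for $\|y\|_\infty\ge4$. This gives a smooth map $g:\mathbb R^q\setminus\{y^*\}\to S$.

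Let $\chi$ be a smooth function with values in $[0,1]$ that equals $1$ near $Z$ and has its support in $\operatorname{int}Z^+$. Put $\chi_0:=1$ and $\chi_i:=\chi\circ A_i^{-1}$ for $i\ge1$, so that $\chi_i\ge\chi_{i+1}$. Define

$$a_i:=2^{-i}h_i^s,\qquad G_i:=a_i(\chi_i-\chi_{i+1})\,g,\qquad G:=\sum_{i\ge0}G_i.$$

Each $G_i$ vanishes near $y^*$ and is smooth on $\mathbb R^q$. By (P.2) and $\lambda_{i+1}=h_i/10$, its derivatives of order $k\le2$ are bounded by $M2^{-i}h_i^{s-k}$, where $M$ depends only on $q$. Hence $G$ is continuously differentiable, with $G(y^*)=0$ and $G'(y^*)=0$. For $s>1$, we also have

$$\|G_i'(y)-G_i'(\tilde y)\|\le2M2^{-i}\min\{h_i^{s-1},\,h_i^{s-2}\|y-\tilde y\|\}\le2M2^{-i}\|y-\tilde y\|^{s-1}.$$

Summation proves the Hölder continuity of $G'$. Thus

$$F(y,z):=(G(y),z),\qquad (y,z)\in\mathbb R^q\times\mathbb R^{n-q},$$

satisfies (A).

If $y\notin\operatorname{int}T_i$, then $\|G(y)\|$ is a convex combination of $a_0,\dots,a_i$, so it lies in $[a_i,1]$. For $\|y\|_\infty\le4$, the projection is inactive and $r(y,z)=(G(y),z)$. If $y_k=\|y\|_\infty>4$, then the $k$th component of $G(y)$ is at least $\|G(y)\|/\sqrt q$, and $r_k(y,z)$ is at least as large. The case $-y_k=\|y\|_\infty>4$ is symmetric. Therefore

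$$\|r(y,z)\|_\infty\ge a_i/\sqrt q\quad\text{whenever }y\notin\operatorname{int}T_i.\tag{13}$$

It follows that $(y^*,0)$ is the only solution. It lies in the interior of the box and has corank $q$. Its index is $1$ by the homotopy used in the proof of Proposition 5.2.

Now condition on the seed and on $\Gamma_0,\dots,\Gamma_{i-1}$. We turn the method into a deterministic query algorithm for $\Gamma_i$. For each evaluation point $(y,z)$, query the vertex of one tile of stage $i$ containing $y$, chosen by a fixed rule, if there is such a tile. As long as the end vertex has not been queried, we have $y\notin\operatorname{int}T_i$, and (P.3) determines $G(y)$ and $G'(y)$. On the boundary of a tile, the derivative is determined from inside that tile by continuity.

Let $E_i$ be the event that the end vertex is not queried during the first $c_0m_i^\theta$ evaluations. This event depends only on the seed and $\Gamma_0,\dots,\Gamma_i$. By Lemma 6.1, its conditional probability is at least $1/2$. Hence, almost surely, infinitely many $E_i$ occur.

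Put $\varepsilon_i:=a_i/(2\sqrt q)$. On $E_i$, inequality (13) gives $N(\varepsilon_i)\ge c_0m_i^\theta$, and so

$$N(\varepsilon_i)\,\varepsilon_i^{\theta/s}\ge\kappa_i:=c_0\Big(\frac{2^{-i}\lambda_i^s}{2\sqrt q}\Big)^{\theta/s}.$$

The number $\kappa_i$ depends only on $m_0,\dots,m_{i-1}$, whereas $\varepsilon_i\to0$ as $m_i\to\infty$. We can therefore fix the $m_i$ successively, before any graph is drawn, so that $\eta(\varepsilon_i)\le\kappa_i/(i+1)$. Then (12) holds for almost all seeds and sequences of graphs. By Fubini's theorem, there is one sequence of graphs for which it holds for almost all seeds.

For (a), use the same construction with $g\equiv e$, and replace each $\Gamma_i$ by an end tile drawn uniformly from the $m_i^q$ tiles. A query reveals only whether a tile is the end tile. Thus $m_i^q/2$ queries miss it with probability at least $1/2$, which replaces Lemma 6.1 with $c_0=1/2$ and $\theta=q$. Since now $r=F$, inequality (13) is immediate. The arguments for smoothness, uniqueness, corank and (12) are unchanged. □

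## 7 Final Remarks

With the bisection search as its global step, Kanzow's framework converges to a solution exactly when a solution exists. Under condition (A) and with $t_{\min}>0$, the exponent in the number of evaluations is governed by the corank of the limit, and the power bounds of Theorem 5.3 are optimal. We do not claim that the logarithmic bounds are optimal.

The results count evaluations only. The constants can be exponential in $n$, and the cell tests and degree computations are expensive for large $n$. The method does not detect that a problem is unsolvable, and we report no numerical experiments. One open question is whether the bounds in Theorem 5.3 (d) can be attained without random cuts.
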